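# What Is Knowing $(\epsilon,u)$ Worth in Heavy-Tailed Bandits under Truncated Non-Positivity?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In heavy-tailed bandits, the absolute moments of order $1+\epsilon$ of the rewards are bounded by $u$. When the optimal arm is truncated non-positive, Genalti et al. (2024) obtain the usual order of regret without knowing $(\epsilon,u)$. We ask how much a learner who is granted the same assumption still gains, on a given instance, from being told $(\epsilon,u)$. Suppose that $u$ exceeds the true moments by a factor of at least $c$. Over instances whose arms are all truncated non-positive, we show that the largest ratio between the optimal asymptotic regrets of the two learners is an explicit function $r(c)$, independent of $\epsilon$. It is infinite at $c=1$ and equals one exactly when $c\ge2$. Thus an exact moment bound can be worth an arbitrarily large factor, while one that is loose by a factor of two is worth nothing. We then give a parameter-free algorithm that needs only first moments and exceeds the optimal logarithmic term by $O(\sqrt{\log T})$. This remainder cannot be improved by any algorithm with the usual gap-dependent guarantee, even one that knows $(\epsilon,u)$.

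## 1 Introduction

We consider stochastic bandits with $K\ge2$ arms. An instance $\boldsymbol\nu=(\nu_1,\dots,\nu_K)$ consists of integrable reward laws with means $\mu_i$. In the analysis, arm $1$ denotes an optimal arm. We write $\Delta_i=\mu_1-\mu_i$, and $N_i(T)$ for the number of pulls of arm $i$ in $T$ rounds. The regret is
$$R_T(\mathtt{Alg},\boldsymbol\nu)=\sum_i\Delta_i\,\mathbb E[N_i(T)].$$

In the heavy-tailed model of Bubeck et al. (2013), every arm belongs to $\mathcal P_{\rm HT}(\epsilon,u)=\{\nu:\mathbb E_\nu|X|^{1+\epsilon}\le u\}$, with $\epsilon\in(0,1]$. Knowing $(\epsilon,u)$ gives regret of order $\sum_{i:\Delta_i>0}(u/\Delta_i)^{1/\epsilon}\log T$. Genalti et al. (2024) show that this knowledge cannot be dropped for free in general. Their algorithm AdaR-UCB nevertheless recovers the same order under a condition due to Huang et al. (2022).

**Assumption 1 (Truncated Non-Positivity).** *Let $\mathcal N$ be the set of integrable laws with $\mathbb E[X\mathbb 1_{\{|X|>y\}}]\le0$ for all $y\ge0$. Some optimal arm, labelled $1$, has $\nu_1\in\mathcal N$.*

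Taking $y=0$ gives $\mu_1\le0$. The set $\mathcal N$ is convex. It contains the integrable laws on $(-\infty,0]$ and those that are symmetric about a non-positive mean.

The order $(u/\Delta_i)^{1/\epsilon}$ describes the hardest instance with given gaps, and a particular instance can be far easier. Matching this order therefore does not tell us whether Assumption 1 makes $(\epsilon,u)$ redundant. To find out, we give the assumption to two learners and tell only one of them $(\epsilon,u)$.

Let $\mathcal M$ be the set of instances satisfying Assumption 1, and let $\mathcal M(\epsilon,u)=\mathcal M\cap\mathcal P_{\rm HT}(\epsilon,u)^K$. An algorithm is *consistent* on a class if $R_T=o(T^\alpha)$ for every $\alpha>0$ and every instance of the class. We call it *adaptive* if it is consistent on $\mathcal M$, and *informed* if it is consistent on $\mathcal M(\epsilon,u)$. Define
$$C(\boldsymbol\nu)=\inf_{\text{adaptive}}\ \limsup_{T\to\infty}\frac{R_T}{\log T},\qquad C_{\epsilon,u}(\boldsymbol\nu)=\inf_{\text{informed}}\ \limsup_{T\to\infty}\frac{R_T}{\log T}.$$

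**Research Question 1.** *How large can $C(\boldsymbol\nu)/C_{\epsilon,u}(\boldsymbol\nu)$ be when the true moments are at most $u/c$?*

**Research Question 2.** *How small can the remainder $R_T-C(\boldsymbol\nu)\log T$ be made, with or without knowing $(\epsilon,u)$?*

For $c\in(1,2]$, let $r(c)$ be the solution $r\ge1$ of
$$-r\log\Big(1-\frac1{2r}\Big)=1+\log c-\frac c2. \tag{1}$$
The left side decreases from $\log2$ to $1/2$ and the right side increases from $1/2$ to $\log 2$, so the solution exists and is unique. Set $r(1)=\infty$, and $r(c)=1$ for $c\ge2$. As $c\downarrow1$, we have $r(c)\sim1/(4(c-1))$.

| $c$ | $1$ | $1.1$ | $1.25$ | $1.5$ | $\ge2$ |
|---|---|---|---|---|---|
| $r(c)$ | $\infty$ | $3.10$ | $1.62$ | $1.15$ | $1$ |

**Original Contributions.**

- In Section 3, we prove two lower bounds for informed learners. On a truncated non-positive arm, knowing $(\epsilon,u)$ saves at most a factor $r(c)$ (Theorems 2 and 3). Moreover, the remainder must have order $\sqrt{\log T}$ in the worst case (Theorem 4).
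- In Section 4, we prove a distribution-free deviation inequality that allows any number of trimming thresholds to be fitted to the data, without sample splitting (Theorem 5).
- In Section 5, we turn this inequality into a parameter-free algorithm with remainder $O(\sqrt{\log T})$ (Theorem 6), which settles Research Question 2. The algorithm also keeps the finite-time guarantees of AdaR-UCB (Theorem 7). Finally, we show that the factor $r(c)$ is sharp (Theorem 8). This settles Research Question 1 for instances with truncated non-positive arms.

All proofs are in Appendix A.

## 2 Related Works

**Adaptivity.** Under Assumption 1, Huang et al. (2022), Genalti et al. (2024) and Chen et al. (2025) match known-parameter bounds up to constant or logarithmic factors. Genalti and Metelli (2026) determine the polynomial cost of adaptation when no assumption is made. Do and Nguyen (2026) characterize the classes on which known-parameter orders can be recovered, and obtain $O(\log T)$ regret from first moments. None of these works compares the exact constants of informed and adaptive learners.

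The closest precedent for Research Question 1 concerns bounded rewards. There, knowing the lower end of the range does not change the optimal constant (Honda and Takemura, 2015; Hadiji and Stoltz, 2023).

**Exact asymptotics.** The form of the optimal constant goes back to Lai and Robbins (1985) and Burnetas and Katehakis (1996). Dual formulas and matching algorithms are known for semi-bounded rewards (Honda and Takemura, 2015) and for known $(\epsilon,u)$ (Agrawal et al., 2021). General reward classes are treated by Panda and Agrawal (2026) and in arXiv:2612.15875. Our formula for $C(\boldsymbol\nu)$ belongs to this tradition, and we use it as a tool.

For bounded rewards, the second-order term has order $-\log\log T$ (Honda and Takemura, 2015; Garivier et al., 2019). We know of no earlier bandit model in which a positive power of $\log T$ was shown to be necessary at second order.

| Algorithm | Needs $(\epsilon,u)$ | Assumption | Exact constant | Remainder |
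|---|---|---|---|---|
| KL$_{\inf}$-UCB (Agrawal et al., 2021) | yes | moment bound | yes | $O(\log^{2/3}T)$ |
| AdaR-UCB (Genalti et al., 2024) | no | Assumption 1 | no | – |
| uniINF (Chen et al., 2025) | no | Assumption 1 | no | – |
| VT-UCB (Do and Nguyen, 2026) | no | known visibility | no | – |
| MultiTrim-UCB (this paper) | no | Assumption 1 | yes | $O(\sqrt{\log T})$, optimal |

*Table 1: Instance-dependent guarantees. Exactness refers to each algorithm's own model.*

**Techniques.** Our confidence bounds use betting (Waudby-Smith and Ramdas, 2024) and bracketing of likelihood ratios (Wong and Shen, 1995). Rounding the values of a monotone function is familiar from online isotonic regression (Kotłowski et al., 2016). Theorem 4 adapts redundancy lower bounds from universal coding (Rissanen, 1986; Merhav and Feder, 1995), whose parametric counterpart in sequential testing is due to Pollak (1978). Its hard family exploits the behaviour of the logarithmic loss near probability zero, as in Bilodeau et al. (2020).

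## 3 Lower Bounds for Informed Learners

### 3.1 Trimming Profiles

A trimmed mean gives constant weight to rewards below a threshold and no weight to the others. We allow any decreasing weight. Let $\mathcal H$ be the set of non-increasing functions $h:[0,\infty)\to[0,\infty)$ with $yh(y)\le1$ for all $y$. For $m\le0$, define
$$W_{h,m}(x)=\frac{1-xh(|x|)}{1-mh(0)},\qquad \Phi_{\nu,m}(h)=\mathbb E_\nu[\log W_{h,m}(X)],\qquad \mathcal D(\nu,m)=\sup_{h\in\mathcal H}\Phi_{\nu,m}(h).$$
We write $\mathcal D_i=\mathcal D(\nu_i,\mu_1)$, $X^-=\max\{-X,0\}$, and $h_M(y)=1/(M+y)$ for $M>0$. The *defect* of a law is
$$v(\nu)=\sup_{y\ge0}\mathbb E_\nu[X\mathbb 1_{\{|X|>y\}}].$$
It is non-negative, and it vanishes exactly on $\mathcal N$.

**Lemma 1 (Basic properties).** *Let $\nu$ be integrable with mean $\mu$, and let $m\le0$.*

*(a) If $\kappa\in\mathcal N$ has mean at least $m$, then $\mathbb E_\kappa W_{h,m}\le1$ for all $h\in\mathcal H$, and $\mathcal D(\nu,m)\le{\rm KL}(\nu,\kappa)$.*

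*(b) $0\le\mathcal D(\nu,m)\le\nu(X<0)\log2$.*

*(c) If $\Delta=m-\mu>0$, then $\Phi_{\nu,m}(h_M)>0$ for large $M$. If also $\mathbb E_\nu(X^-)^{1+\epsilon}\le u$, then for some $M$,*
$$\Phi_{\nu,m}(h_M)\ge\frac{\Delta^{1+1/\epsilon}}{9u^{1/\epsilon}},\qquad\text{and moreover}\qquad\mathcal D(\nu,m)\ge\frac{(\Delta+v(\nu))^{1+1/\epsilon}}{9u^{1/\epsilon}}.$$

### 3.2 The Leading Term

A suboptimal arm must be sampled until every admissible law that would make it optimal has been ruled out. An informed learner may ignore the laws that violate its moment bound. The next result limits what this can save.

**Theorem 2 (A confusing law with dominated tails).** *Let $\nu$ be integrable, $m<0$ and $c>1$. There is a law $\kappa$ such that*
$$\kappa(|X|>y)\le c\,\nu(|X|>y)\quad\text{for all }y\ge0,$$
$$v(\kappa)\le c\,v(\nu),\qquad\mathbb E_\kappa X-v(\kappa)\ge m,\qquad{\rm KL}(\nu,\kappa)\le r(c)\,\mathcal D(\nu,m).$$

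If $\nu\in\mathcal N$ and $c=2$, Lemma 1(a) shows that $\kappa$ is a closest law to $\nu$ among those in $\mathcal N$ with mean at least $m$. The hardest alternative therefore never needs more than twice the tails of the arm itself. This holds for all thresholds at once, so $\epsilon$ plays no role.

**Theorem 3 (First-order lower bounds).** *Let $\boldsymbol\nu\in\mathcal M$ with $\mu_1<0$, and let $\Delta_i>0$. Then*
$$\liminf_{T\to\infty}\frac{\mathbb E[N_i(T)]}{\log T}\ge\frac1{q\,\mathcal D_i}$$
*in each of the following cases.*

*(i) The algorithm is adaptive, and $q=1$.*

*(ii) The algorithm is informed, $\boldsymbol\nu\in\mathcal M(\epsilon,u/c)$ with $c>1$, $\nu_i\in\mathcal N$, and $q=r(c)$.*

*(iii) The algorithm is informed, $\boldsymbol\nu\in\mathcal M(\epsilon,u/c)$ with $c>4$, and $q=1+18\big(\frac2{c-4}\big)^{1/\epsilon}$.*

Case (iii) covers suboptimal arms outside $\mathcal N$. There too, the value of the moment bound vanishes as the slack grows, uniformly over instances.

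Genalti et al. (2024) ask whether their forced-exploration term $\Delta_i\log T/\nu_i(X\ne0)$ is necessary. By (i) and Lemma 1(b), it is necessary whenever $\mu_1<0$. It is also dominated by their main term, since Hölder's inequality and $\Delta_i\le|\mu_i|$ give $\Delta_i/\nu_i(X\neq0)\le(u/\Delta_i)^{1/\epsilon}$.

### 3.3 The Second-Order Term

Consistency constrains the regret only up to $o(\log T)$. Second-order lower bounds therefore need some uniformity, as in Garivier et al. (2019).

Let $\mathcal B$ be the set of two-armed instances with both arms in $\mathcal N$, rewards in $[-2,2]$, and gap $\Delta\in(0,1]$. We call an algorithm *regular* if, for some $\gamma\ge1$,
$$R_T\le\gamma(\log T/\Delta)^\gamma\qquad\text{for all }T\ge3\text{ and all instances in }\mathcal B.$$
Any guarantee of order $(u/\Delta)^{1/\epsilon}\log T$ on $\mathcal B$ implies regularity. A regular algorithm may use the range of the rewards, and hence bounds on all their moments.

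**Theorem 4 (Second-order lower bound).** *For a regular algorithm, let ${\rm Rem}_T(\boldsymbol\nu)=R_T-(\Delta_2/\mathcal D_2)\log T$. The following statements hold with instances in $\mathcal B$ that have $\mu_1=-1/2$, $\Delta_2\ge1/6$ and $\mathcal D_2\ge1/18$.*

*(a) For every large $T$, some instance has ${\rm Rem}_T\ge\sqrt{\log T}/500$.*

*(b) Some fixed instance has $\liminf_T{\rm Rem}_T\cdot(\log\log T)^2/\sqrt{\log T}>0$.*

*(c) For every positive $\psi(T)=o(\sqrt{\log T})$, some fixed instance has $\limsup_T{\rm Rem}_T/\psi(T)=\infty$.*

The best profile $h$ depends on the unknown arm. From $\log T$ samples, the learner can be forced to acquire about $\sqrt{\log T}$ bits about this profile, and those bits do not help to rule out the confusing law. Part (c) shows that the order cannot be lowered even with instance-dependent constants.

## 4 A Confidence Bound with Many Trimming Thresholds

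For $k\ge1$, let $\mathcal H_k$ be the set of $h\in\mathcal H$ with $h(0)>0$ whose values are multiples of $h(0)/k$. Such a profile is an average of $k$ hard trimmings with arbitrary thresholds. Let $\mathcal H_0=\{h_M:M>0\}$, and set
$${\rm pen}_0(s)=\log(9s^3),\qquad{\rm pen}_k(s)=4k+\frac{2s}k\quad(k\ge1).$$
The *evidence* of samples $X_1,\dots,X_n$ against a mean $m\le0$ is
$$\ell_n(m)=\max\Big\{0,\ \max_{1\le s\le n}\ \sup_{k\ge0}\ \sup_{h\in\mathcal H_k}\Big[\sum_{j\le s}\log W_{h,m}(X_j)-{\rm pen}_k(s)\Big]\Big\}, \tag{2}$$
with $\ell_0=0$. It is non-decreasing in $n$ and in $m$, and lower semicontinuous in $m$.

**Theorem 5 (Distribution-free deviation bound).** *If $X_1,X_2,\dots$ are i.i.d. with law in $\mathcal N$ and mean $\mu$, then*
$$\mathbb P\Big(\sup_n\ell_n(\mu)>x\Big)\le e^{-x}\qquad\text{for all }x\ge0.$$

The thresholds and the scale $h(0)$ are unrestricted and are chosen after seeing the data. Still, the penalty involves no range, moment or unit of measurement. It is smallest for $k$ of order $\sqrt s$, which is the source of the remainder in Theorem 6.

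## 5 An Adaptive Algorithm and the Exact Value of $(\epsilon,u)$

### 5.1 The MultiTrim-UCB Algorithm

The algorithm follows the KL-UCB template (Cappé et al., 2013), with exploration level $f(t)=\log t+2\log(1+\log t)$.

> **Algorithm 1 (MultiTrim-UCB).** For $t=1,2,\dots$:
> 1. For each arm $i$, let $\ell^i$ be the evidence (2) of its past rewards.
> 2. Compute $B_i(t)=\sup\{m\le0:\ell^i(m)\le f(t)\}$.
> 3. Play an arm maximizing $B_i(t)$. Break ties in favour of the smallest $\ell^i(0)$.

It takes no input and is invariant under rescaling of the rewards. Our interest is statistical, and we do not optimize its running time.

### 5.2 Regret Analysis

**Theorem 6 (Instance-dependent regret).** *Let $\boldsymbol\nu\in\mathcal M$. If $\mu_1<0$, then for every suboptimal arm $i$ and every $T$, MultiTrim-UCB satisfies*
$$\mathbb E[N_i(T)]\le\frac{f(T)}{\mathcal D_i}+8\sqrt{\frac{\beta_if(T)}{\mathcal D_i^3}}+\frac{20\beta_i}{\mathcal D_i^2},\qquad\beta_i=2+\frac{\mathbb E_{\nu_i}X^-}{|\mu_1|}.$$
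*If $\mu_1=0$, its regret is bounded in $T$.*

Together with Theorem 3(i), this gives $C(\boldsymbol\nu)=\sum_{i:\Delta_i>0}\Delta_i/\mathcal D_i$ if $\mu_1<0$, and $C(\boldsymbol\nu)=0$ otherwise. Hence, on every instance of $\mathcal M$,
$$R_T\le C(\boldsymbol\nu)\log T+O(\sqrt{\log T}).$$

**Theorem 7 (Moment-dependent regret).** *Let $\boldsymbol\nu\in\mathcal M$, $\epsilon\in(0,1]$, and $\mathbb E_{\nu_i}(X^-)^{1+\epsilon}\le u$ for all suboptimal arms. For every $T$, MultiTrim-UCB satisfies*
$$R_T\le45\sum_{i:\Delta_i>0}\Big(\frac u{\Delta_i}\Big)^{1/\epsilon}\log(eT)\qquad\text{and}\qquad R_T\le7\big(K\log(eT)\big)^{\frac\epsilon{1+\epsilon}}(uT)^{\frac1{1+\epsilon}}.$$

Only the left tails of the suboptimal arms enter these bounds. The first one shows that MultiTrim-UCB is regular. By Theorem 4, its remainder therefore has the optimal order.

### 5.3 The Value of Knowing $(\epsilon,u)$

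**Theorem 8 (Exact price of adaptivity).** *For all $K\ge2$, $\epsilon\in(0,1]$, $u>0$ and $c\ge1$,*
$$\sup\Big\{\frac{C(\boldsymbol\nu)}{C_{\epsilon,u}(\boldsymbol\nu)}:\ \boldsymbol\nu\in\mathcal N^K\cap\mathcal P_{\rm HT}(\epsilon,u/c)^K,\ C(\boldsymbol\nu)>0\Big\}=r(c).$$

In particular, for $c\ge2$ no informed algorithm, including KL$_{\inf}$-UCB, has a smaller leading constant than MultiTrim-UCB on any of these instances.

The extremal instance explains the number two. Its suboptimal arm usually pays $-1$ and occasionally pays a huge symmetric reward. A confusing law can raise the mean in two ways:

- It can move mass into the tail. Once the tail has been inflated by a factor $\tau$, this costs $1-1/\tau$ nats per unit of mean.
- It can change some rewards from $-1$ to $+1$. This costs $1/2$ nat per unit of mean and changes no absolute moment.

A moment bound restricts only the first move, which is the cheaper one only while $\tau<2$.

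## 6 Conclusions

On instances with truncated non-positive arms, the worst-case value of knowing $(\epsilon,u)$ is exactly the factor $r(c)$, and it disappears at $c=2$. Beyond the leading term, a remainder of order $\sqrt{\log T}$ is attainable without any parameter. For regular algorithms it is unavoidable even with known bounded rewards.

Two questions remain open. When some suboptimal arm lies outside $\mathcal N$, we have only the bound of Theorem 3(iii), and not the exact factor. We also do not know the best constant in front of $\sqrt{\log T}$.

## Appendix A. Proofs and Derivations

We use two elementary facts throughout.

**(F1)** The numerator of $W_{h,m}$ lies in $[0,2]$. Hence $\log W_{h,m}\le\log2$. If $m<0$ and $\Phi_{\nu,m}(h)>0$, then $0<h(0)<1/|m|$.

**(F2)** Lowering $|x|h(|x|)$ by $\delta$, while keeping it non-negative, does not lower $\log(1-xh(|x|))$ if $x\ge0$. It lowers it by at most $\delta$ if $x<0$.

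### A.1 Lower Bounds

#### Proof of Lemma 1

(a) Write $h(0)-h(y)=\int_0^{h(0)}\mathbb 1_{\{h(y)\le z\}}dz$. Each set $\{y:h(y)\le z\}$ is empty or an upper half-line. The defining inequality of $\mathcal N$ extends to closed half-lines by dominated convergence. Hence $\mathbb E_\kappa[X(h(0)-h(|X|))]\le0$, which gives
$$\mathbb E_\kappa[1-Xh(|X|)]\le1-h(0)\,\mathbb E_\kappa X\le1-mh(0).$$
Jensen's inequality then gives $\Phi_{\nu,m}(h)\le{\rm KL}(\nu,\kappa)+\log\mathbb E_\kappa W_{h,m}\le{\rm KL}(\nu,\kappa)$.

(b) The lower bound follows from $h=0$. The upper bound follows from $\log W_{h,m}(x)\le\mathbb 1_{\{x<0\}}\log2$.

(c) For $x\ge0$, we have $\log(1-xh_M(x))=-\log(1+x/M)\ge-x/M$. For $x=-y<0$, we have $\log(1+yh_M(y))\ge y/(M+2y)$. Since $\log(1-m/M)\le-m/M$,
$$\Phi_{\nu,m}(h_M)\ge\frac1M\Big(\Delta-\mathbb E_\nu\Big[X^-\frac{2X^-}{M+2X^-}\Big]\Big).$$
This is positive for large $M$ by dominated convergence.

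The weighted AM–GM inequality gives $w^{1-\epsilon}\epsilon^{-\epsilon}\le1+w$, so $w/(1+w)\le(\epsilon w)^\epsilon$. With $w=2X^-/M$, the expectation above is at most $u(2\epsilon/M)^\epsilon$. Choosing $M=2e\epsilon(u/\Delta)^{1/\epsilon}$ yields
$$\Phi_{\nu,m}(h_M)\ge\frac{1-e^{-\epsilon}}{2e\epsilon}\cdot\frac{\Delta^{1+1/\epsilon}}{u^{1/\epsilon}}\ge\frac{\Delta^{1+1/\epsilon}}{9u^{1/\epsilon}}.$$

Finally, applying $h_M\mathbb 1_{[0,y]}$ to $X$ is the same as applying $h_M$ to $X\mathbb 1_{\{|X|\le y\}}$. The latter variable has gap $\Delta+\mathbb E_\nu[X\mathbb 1_{\{|X|>y\}}]$ and satisfies the same moment bound. Optimizing over $y$ proves the last claim. ∎

The function $r$ enters through the following inequality.

**Lemma 9.** *Let $c\in(1,2]$, $r=r(c)$, $b\in[1/2,1]$ and $d=r-1+b$. For $A>0$ and $0<z\le2A$, put*
$$V=\frac dr\Big(1+\frac{z-A}{\max\{d,rA\}}\Big).$$
*If $A\ge b$, then $\log z\le r\log V+c(A-b)$. If $A<b=1/2$, then $\log z\le r\log V+A-b$.*

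*Proof.* By concavity,
$$\log t\le r\log\big(1+(t-1)/r\big)\qquad(t>0). \tag{3}$$
Let $A_1=d/r=1+(b-1)/r\ge b$. We first show that
$$\log A-c(A-b)\le r\log A_1\qquad(A\ge b). \tag{4}$$
If $b\ge1/c$, the left side is largest at $A=b$, and (3) applies. If $b<1/c$, the left side is at most $cb-1-\log c$. This bound is affine in $b$, while $r\log A_1$ is concave in $b$. It therefore suffices to compare them at $b=1/c$, where (3) applies, and at $b=1/2$, where (1) gives equality.

*Case $A\ge A_1$.* Here $V=A_1(1+(z/A-1)/r)$. By (3), $r\log V\ge r\log A_1+\log(z/A)$, and (4) concludes. This argument works for every $z>0$.

*Case $b\le A\le A_1$.* Here $V=1+(z+b-A-1)/r>0$. For fixed $z>0$, the function $A\mapsto r\log V+c(A-b)$ is concave. It is at least $\log z$ at $A=b$ by (3), and at $A=A_1$ by the previous case.

*Case $A<b=1/2$.* The same formula for $V$ holds. Put $\delta=1/2-A$, so that $z+\delta\le1$. By (3),
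$$r\log V\ge\log(z+\delta)\ge\log z+\frac{\delta}{z+\delta}\ge\log z+\delta.\qquad∎$$

#### Proof of Theorem 2

We may assume $c\le2$. Write $a=-m>0$ and $r=r(c)$.

**Step 1: a finite program.** Suppose first that $\nu$ is supported on $G=\{0,\pm x_1,\dots,\pm x_J\}$, with $0<x_1<\dots<x_J$. For a law $\kappa$ on $G$, let $S_j=\mathbb E_\kappa[X\mathbb 1_{\{|X|\ge x_j\}}]$. Minimize ${\rm KL}(\nu,\kappa)$ over laws $\kappa$ on $G$ and numbers $s\ge0$, subject to
$$S_1-s\ge-a,\qquad S_j\le s,\qquad\kappa(|X|\ge x_j)\le c\,\nu(|X|\ge x_j)\qquad(j\le J).$$

The feasible set is compact. The symmetrization of $\nu$, with $s=0$, is feasible and has finite divergence. So a minimizer $(\kappa,s)$ exists. It has dominated tails and $v(\kappa)\le s$, and hence $\mathbb E_\kappa X-v(\kappa)\ge m$.

The constraints are affine and the objective is differentiable at the minimizer, so the KKT conditions hold. Let $\lambda,\eta_j,\theta_j\ge0$ be the multipliers of the three displayed constraints, and let $\alpha$ be that of the total mass. Put
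$$A(y)=\alpha+\sum_{j:x_j\le y}\theta_j,\qquad g(y)=\lambda-\sum_{j:x_j\le y}\eta_j,\qquad\phi(x)=A(|x|)-xg(|x|).$$
The conditions for the variables $\kappa(x)$ and $s$ read
$$\phi\ge0\ \text{ and }\ \nu=\phi\kappa\ \text{ on }G,\qquad g(x_J)\ge0,\qquad s\,g(x_J)=0.$$
Thus $A$ is non-decreasing, $g$ is non-increasing and non-negative, $x_jg(x_j)\le A(x_j)$, and $\alpha=\phi(0)\ge0$.

Complementary slackness gives
$$\mathbb E_\kappa A(|X|)=\alpha+c\,\mathbb E_\nu[A(|X|)-\alpha],\qquad\mathbb E_\kappa[Xg(|X|)]=\lambda(s-a)-s\sum_j\eta_j=-\lambda a.$$
Summing $\nu=\phi\kappa$ over $G$ therefore yields
$$\alpha+c\,\mathbb E_\nu[A(|X|)-\alpha]+\lambda a=1. \tag{5}$$
In particular, $\alpha\le1$.

**Step 2: the divergence.** Let $b=\max\{\alpha,1/2\}$ and $d=r-1+b$. On $\{0,x_1,\dots,x_J\}$, define
$$h=\frac g{\max\{d,rA\}}.$$
Extend $h$ by the value $h(x_j)$ on $(x_{j-1},x_j]$, where $x_0=0$, and by zero beyond $x_J$. Then $h\in\mathcal H$. Since $d\ge r\alpha$, we have $h(0)=\lambda/d$.

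For $x$ in the support of $\nu$, apply Lemma 9 with $A=A(|x|)\ge\alpha$ and $z=\phi(x)\in(0,2A]$. Note that $A<b$ forces $b=1/2$. Since $c\ge1$, both cases of the lemma imply
$$\log\phi(x)\le r\log\Big(\frac dr\big(1-xh(|x|)\big)\Big)+c\big(A(|x|)-\alpha\big)+\alpha-b.$$
Take the expectation under $\nu$ and use (5):
$${\rm KL}(\nu,\kappa)\le r\,\Phi_{\nu,m}(h)+r\log\frac{d+\lambda a}r+1-\lambda a-b.$$
The middle term equals $r\log\big(1+(b+\lambda a-1)/r\big)$, which is at most $b+\lambda a-1$. Hence ${\rm KL}(\nu,\kappa)\le r\,\mathcal D(\nu,m)$.

**Step 3: the defect.** Suppose $v(\kappa)>0$. Then $s>0$, so $g(x_J)=0$. Let $j$ be the first index with $g(x_j)=0$, and let $O=\{|x|\ge x_j\}$. If $j>1$, then $\eta_j>0$, so $S_j=s$. In all cases, $v(\kappa)=\max_{l\ge j}S_l$.

On $O$ we have $\nu=A\kappa$. For $l\ge j$, the tail constraints therefore become
$$\mathbb E_\kappa\big[(cA(|X|)-1)\mathbb 1_{\{|X|\ge x_l\}}\big]\ge0,\quad\text{with equality if }\theta_l>0. \tag{6}$$
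Suppose that $l>j$, $\theta_l>0$ and $\kappa(|X|\ge x_l)>0$. Equality in (6) gives $cA(x_l)\le1$, so $cA<1$ on $[x_j,x_l)$. Then (6) at index $j$ forces $\kappa(x_j\le|X|<x_l)=0$.

Consequently, $A(|x|)$ is $\kappa$-almost everywhere equal to a constant $\bar A$ on $O$, and $\bar A\ge1/c$ by (6). For $l\ge j$,
$$S_l=\mathbb E_\nu[X\mathbb 1_{\{|X|\ge x_l\}}]/\bar A\le c\,v(\nu).$$
This proves the theorem for finite supports.

**Step 4: general laws.** For $X\sim\nu$, let $\nu^n$ be the law of
$$X_n={\rm sign}(X)\,\frac{\lceil n|X|\rceil}n\,\mathbb 1_{\{|X|\le n\}}.$$
Every event $\{|X_n|>y\}$ has the form $\{y'<|X|\le n\}$. Hence
$$v(\nu^n)\le v(\nu)+\mathbb E\big[|X|\mathbb 1_{\{|X|>n\}}\big]+1/n.$$
For $h\in\mathcal H$, the function $\tilde h(y)=h(\lceil ny\rceil/n)\mathbb 1_{\{y\le n\}}$ is in $\mathcal H$ and has $\tilde h(0)=h(0)$. By (F2), $\Phi_{\nu,m}(\tilde h)\ge\Phi_{\nu^n,m}(h)-h(0)/n$. By (F1), it follows that $\mathcal D(\nu^n,m)\le\mathcal D(\nu,m)+1/(na)$.

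Let $\kappa^n$ be the law obtained for $\nu^n$. Since $\kappa^n(|X|>y)\le c\,\nu(|X|>y-1/n)$, these laws are tight and uniformly integrable. Pass to a subsequence that converges weakly to some $\kappa$. The means then converge too.

The portmanteau theorem and right-continuity in $y$ give the tail bound for $\kappa$. The truncated means $\mathbb E_{\kappa^n}[X\mathbb 1_{\{|X|>y\}}]$ converge for all but countably many $y$. By right-continuity again, $v(\kappa)\le\liminf v(\kappa^n)$. This gives the two inequalities involving $v(\kappa)$. Joint lower semicontinuity of ${\rm KL}$ gives the last one. ∎

#### Proof of Theorem 3

We use the standard change of measure (Garivier et al., 2019, proof of Theorem 1). Suppose an algorithm is consistent on $\boldsymbol\nu$ and on the instance obtained by replacing $\nu_i$ with a law $\kappa'$ of mean greater than $\mu_1$. Then
$$\liminf_T\frac{\mathbb E[N_i(T)]}{\log T}\ge\frac1{{\rm KL}(\nu_i,\kappa')}.$$

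It suffices to find $\kappa'\in\mathcal N$ with mean at least $\mu_1$ and, in the informed cases, moment at most $u$. Indeed, mixing $\kappa'$ with a small multiple of $\delta_0$ makes the mean strictly larger than $\mu_1$. This preserves the other conditions and costs arbitrarily little divergence.

For (ii), take the law $\kappa$ of Theorem 2 with $m=\mu_1$. It has $v(\kappa)=0$, and tail domination gives $\mathbb E_\kappa|X|^{1+\epsilon}\le u$.

For (i) and (iii), apply Theorem 2 with the constant $2$, and let $v=v(\kappa)\le2v(\nu_i)$. If $v=0$, we are done. Otherwise, fix $R>0$ and set
$$H(y)=v\quad(y<R),\qquad H(y)=\min\big\{v,\ \mathbb E_\kappa[X\mathbb 1_{\{X>y\}}]\big\}\quad(y\ge R).$$
This function is non-increasing, right-continuous and vanishes at infinity. So there is a measure $\sigma$ on $(-\infty,-R]$ with $\int_{|x|>y}|x|\,d\sigma=H(y)$. Its mass $|\sigma|$ is at most $v/R$.

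The law $\kappa'=(\kappa+\sigma)/(1+|\sigma|)$ is in $\mathcal N$, because $\mathbb E_\kappa[X\mathbb 1_{\{|X|>y\}}]\le H(y)$. Its mean is $(\mathbb E_\kappa X-v)/(1+|\sigma|)\ge\mu_1$, and
$${\rm KL}(\nu_i,\kappa')\le\mathcal D_i+v/R.$$
Letting $R\to\infty$ proves (i).

For (iii), put $u_0=u/c$. We have
$$\int|x|^{1+\epsilon}d\sigma=\int_0^\infty\epsilon y^{\epsilon-1}H(y)\,dy\le vR^\epsilon+2u_0.$$
So $\kappa'$ has moment at most $4u_0+vR^\epsilon$. Choose $R$ with $vR^\epsilon=(c-4)u_0$. By Lemma 1(c),
$$\frac vR\le2\Big(\frac2{c-4}\Big)^{1/\epsilon}\frac{v(\nu_i)^{1+1/\epsilon}}{u_0^{1/\epsilon}}\le18\Big(\frac2{c-4}\Big)^{1/\epsilon}\mathcal D_i.\qquad∎$$

#### Proof of Theorem 4

**Base instances.** Fix finitely or countably many positive weights $w_j$ with sum $1$. Let $x_0=1$, $x_1=4/3$ and $x_{j+1}=x_j/(1-w_j/3)$, so that $x_j\le2$. Define
$$\kappa=\tfrac12\delta_{-1}+\sum_j\tfrac{w_j}4(\delta_{-x_j}+\delta_{x_j}).$$
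This law is in $\mathcal N$ and has mean $-1/2$.

For a bit sequence $\omega$, let $h_\omega$ equal $1$ on $[0,1]$, equal $(1-\omega_jw_j/3)/x_j$ on $(x_{j-1},x_j]$, and vanish elsewhere. Then $h_\omega\in\mathcal H$. Let $\nu_\omega=W_{h_\omega,-1/2}\,\kappa$, that is,
$$\nu_\omega(-1)=\tfrac23,\qquad\nu_\omega(x_j)=\tfrac{\omega_jw_j^2}{18},\qquad\nu_\omega(-x_j)=\tfrac{w_j}3-\tfrac{\omega_jw_j^2}{18}.$$
This is a law in $\mathcal N$ with mean in $[-4/3,-2/3]$.

Since $\Phi_{\nu_\omega,-1/2}(h_\omega)={\rm KL}(\nu_\omega,\kappa)$, Lemma 1(a) shows that
$$\mathcal D_\omega:=\mathcal D(\nu_\omega,-\tfrac12)={\rm KL}(\nu_\omega,\kappa).$$
By Pinsker's inequality and Lemma 1(b), $1/18\le\mathcal D_\omega\le1$. Let $P_\omega$ be the law of the first $T$ rounds under the instance $(\delta_{-1/2},\nu_\omega)\in\mathcal B$.

**Alternative instance.** Put $L=\log T$ and $\kappa'=(1-1/L)\kappa+\delta_0/L$. Let $Q$ be the law of the first $T$ rounds under $(\delta_{-1/2},\kappa')\in\mathcal B$. There the second arm is optimal, with gap $1/(2L)$.

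Below, "large $T$" depends only on $\gamma$. With $\gamma'=2\gamma+2$, regularity and Markov's inequality give, for large $T$,
$$Q\big(N_2(T)\le T/2\big)\le L^{\gamma'}/T,\qquad P_\omega\big(N_2(T)>T/2\big)\le L^{\gamma'}/T. \tag{7}$$

**Step 1: many bits are revealed.** Let $k_T=\#\{j:w_j^2L\ge18\}$. Since $d\nu_\omega/d\kappa'\le2$, (7) gives
$$P_\omega\big(N_2(T)<\lceil L\rceil\big)\le2^LL^{\gamma'}/T\to0.$$

Consider an index $j$ counted by $k_T$. If $\omega_j=1$, the value $x_j$ appears among the first $\lceil L\rceil$ rewards of arm 2 with probability at least $1-1/e$. For large $T$, it is therefore observed with probability at least $1/2$. If $\omega_j=0$, it is never observed.

Let $P_\omega^j$ be the average of $P_\omega$ and the corresponding law with bit $j$ flipped. For these indices, ${\rm TV}(P_\omega,P^j_\omega)\ge1/4$. By Pinsker's inequality, ${\rm KL}(P_\omega,P_\omega^j)\ge1/8$.

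Let $\Pi$ be the law of independent fair bits, and let $\bar P=\int P_\omega\,d\Pi$. Up to a factor free of $\omega$, the likelihood of a history is $\prod_jF_j(\omega_j)$, where $F_j$ collects the observations equal to $\pm x_j$. Hence, $P_\omega$-almost surely,
$$\log\frac{dP_\omega}{d\bar P}=\sum_j\log\frac{2F_j(\omega_j)}{F_j(0)+F_j(1)}=\sum_j\log\frac{dP_\omega}{dP^j_\omega}.$$
At most $T$ terms are non-zero and each is at most $\log2$, so we may integrate term by term. For every $\omega$, this gives
$$k_T/8\le{\rm KL}(P_\omega,\bar P)\le T\log 2. \tag{8}$$

**Step 2: few instances have a small remainder.** Let
$$\Omega_T=\{\omega:\mathcal D_\omega\,\mathbb E_\omega[N_2(T)]\le L+k_T/16\}.$$
Note that $k_T\le L$. For $\omega\in\Omega_T$, the divergence decomposition gives
$${\rm KL}(P_\omega,Q)=\mathbb E_\omega[N_2(T)]\big(\mathcal D_\omega-\log(1-1/L)\big)\le\Big(L+\frac{k_T}{16}\Big)\Big(1+\frac{36}L\Big)\le L+\frac{k_T}{16}+72.$$

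Suppose $p=\Pi(\Omega_T)>0$, and let $P'=p^{-1}\int_{\Omega_T}P_\omega\,d\Pi$, so that $\bar P\ge pP'$. Average the identity
$${\rm KL}(P_\omega,Q)={\rm KL}(P_\omega,\bar P)+\mathbb E_\omega\log\frac{d\bar P}{dQ}$$
over $\Omega_T$. By (8),
$$L+k_T/16+72\ge k_T/8+\log p+{\rm KL}(P',Q).$$

For the event $E=\{N_2(T)\le T/2\}$, data processing and (7) give, for large $T$,
$${\rm KL}(P',Q)\ge P'(E)\log\frac1{Q(E)}-\log2\ge L-\gamma'\log L-1.$$
Therefore
$$\Pi(\Omega_T)\le e^{73}L^{\gamma'}e^{-k_T/16}. \tag{9}$$
Outside $\Omega_T$, we have ${\rm Rem}_T\ge\Delta_2k_T/(16\mathcal D_\omega)\ge k_T/96$.

**Step 3: choice of the weights.**

(a) Take $\lfloor\sqrt{L/18}\rfloor$ equal weights. Then $k_T=\lfloor\sqrt{L/18}\rfloor$, and the bound (9) is below $1$ for large $T$. Any $\omega\notin\Omega_T$ works.

(b) Take $w_j\propto1/(j\log^2(j+1))$, so that $k_T\asymp\sqrt L/\log^2L$. The bounds (9) are summable along $T=2^l$. By the Borel–Cantelli lemma, almost every $\omega$ lies outside $\Omega_{2^l}$ for all large $l$. Since $R_T$ is non-decreasing, ${\rm Rem}_T\ge{\rm Rem}_{2^l}-O(1)$ for $2^l\le T<2^{l+1}$.

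(c) Put $J_l=\lfloor2^{-l}\sqrt{(\log T_l)/18}\rfloor$. Choose $T_l\ge e^l$ so large that $J_l\ge\max\{l\,\psi(T_l),(\log T_l)^{1/4}\}$. For each $l\ge1$, use $J_l$ weights equal to $2^{-l}/J_l$. Then $k_{T_l}\ge J_l$, and (9) is summable along $T_l$. Almost every $\omega$ therefore has ${\rm Rem}_{T_l}\ge l\,\psi(T_l)/96$ for all large $l$. ∎

### A.2 The Confidence Bound

#### Proof of Theorem 5

Let $Y=|X_1|$. We partition each $\mathcal H_k$ into cells. The cells depend on the unknown law, but they are used only in the analysis. For a cell $\mathcal C$, define
$${\rm osc}(y)=\sup_{h,h'\in\mathcal C}y\big(h(y)-h'(y)\big),\qquad\bar W(x)=\frac{\sup_{h\in\mathcal C}(1-xh(|x|))}{1+|\mu|\inf_{h\in\mathcal C}h(0)}.$$
Both functions are measurable, since suprema and infima of non-increasing functions are non-increasing. Clearly $W_{h,\mu}\le\bar W$ for $h\in\mathcal C$.

For each $h'\in\mathcal C$, Lemma 1(a) bounds the mean of the numerator of $\bar W$ by $1+|\mu|h'(0)+\mathbb E\,{\rm osc}(Y)$. Taking the infimum over $h'$ gives
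$$\mathbb E\bar W(X_1)\le1+\mathbb E\,{\rm osc}(Y). \tag{10}$$

**The class $\mathcal H_0$.** Fix $s$, and group the values of $M$ by the integer $\lfloor s\,\mathbb E[Y/(M+Y)]\rfloor$. There are at most $s$ cells. By monotonicity in $M$, each has $\mathbb E\,{\rm osc}(Y)\le1/s$.

By (10), $\mathbb E\sup_M\prod_{j\le s}W_{h_M,\mu}(X_j)\le es$. Markov's inequality and a union bound over $s$ show that $k=0$ contributes probability at most
$$e^{-x}\sum_s\frac e{9s^2}<\frac{e^{-x}}2.$$

**The class $\mathcal H_k$: oscillation.** Write $h=\delta\sum_{l=1}^k\mathbb 1_{I_l}$, where $\delta=h(0)/k$ and $I_l=\{y:h(y)\ge l\delta\}$. The sets $I_l$ are nested initial intervals. Put
$$p_l=\mathbb P(Y\notin I_l),\qquad G(y,\delta)=\sum_{l=1}^k\min\{1,yl\delta\}.$$
Two profiles lie in the same cell when they share the integers
$$\lfloor k\,\mathbb EG(Y,\delta)\rfloor\qquad\text{and}\qquad\lfloor k^2p_l/l\rfloor\quad(l=1,\dots,k).$$

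Let $h(y)=n\delta$ and $h'(y)=n'\delta'$. Since $yn\delta\le1$ and $yn'\delta'\le1$,
$$
\begin{aligned}
y\big(h(y)-h'(y)\big)&=\big[yn\delta-\min\{1,yn'\delta\}\big]+\big[\min\{1,yn'\delta\}-\min\{1,yn'\delta'\}\big]\\
&\le\sum_{l=1}^k\frac1l\,\mathbb 1_{\{y\in I_l\setminus I'_l\}}+|G(y,\delta)-G(y,\delta')|.
\end{aligned}
$$
Indeed, the first bracket is non-positive if $n\le n'$. Otherwise it is at most $(n-n')/n\le\sum_{n'<l\le n}1/l$.

Within a cell, the intervals $I_l$ with a given $l$ form a chain. Their union and their intersection thus differ by probability at most $l/k^2$. Since $G$ is monotone in $\delta$, its oscillation over the cell has mean at most $1/k$. Hence $\mathbb E\,{\rm osc}(Y)\le2/k$.

**The class $\mathcal H_k$: number of cells.** The first label takes at most $k^2+1$ values. The other labels specify a box with sides $l/k^2\le1/k$ that meets $\{0\le p_1\le\dots\le p_k\le1\}$.

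Adding $(2l-1)/k$ to coordinate $l$ moves every such box into $\{0\le z_1\le\dots\le z_k\le3\}$, a set of volume $3^k/k!$. The boxes are disjoint and have volume $k!/k^{2k}$. By Stirling's inequality, the number of cells is at most
$$(k^2+1)\frac{3^kk^{2k}}{(k!)^2}\le\frac k\pi(3e^2)^k.$$

By (10), $e^{-2s/k}\prod_{j\le s}\bar W(X_j)$ is a non-negative supermartingale in $s$ for each cell. By Ville's inequality, it ever exceeds $e^{x+4k}$ with probability at most $e^{-x-4k}$. All $k\ge1$ together contribute at most
$$e^{-x}\sum_{k\ge1}\frac k\pi(3e^{-2})^k<0.37\,e^{-x}.$$
Adding the contribution of $k=0$ completes the proof. ∎

### A.3 Regret Bounds

#### Proof of Theorem 6

Give each arm its own independent sequence of rewards, and let $\ell^i_n$ be the evidence of the first $n$ rewards of arm $i$. Put
$$\Lambda=\sup_n\ell^1_n(\mu_1),\qquad\tau_i(x)=\min\{n:\ell^i_n(\mu_1)>x\}.$$
Call round $t$ *bad* if $\Lambda>f(t)$. By Theorem 5, the expected number of bad rounds is at most $\sum_te^{-f(t)}\le2$.

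In any other round, $B_1(t)\ge\mu_1$. If arm $i$ is played, then $B_i(t)\ge\mu_1$ too. Monotonicity and lower semicontinuity in $m$ give $\ell^i_{N_i(t-1)}(\mu_1)\le f(T)$, that is, $N_i(t-1)<\tau_i(f(T))$. Therefore
$$\mathbb E[N_i(T)]\le\mathbb E\min\{\tau_i(f(T)),T\}+2. \tag{11}$$

We use Wald's identity in the following form. Suppose i.i.d. increments are at most $B$ and have mean $\Phi>0$. Then their sum first exceeds $x\ge0$ after at most $(x+B)/\Phi$ steps in expectation.

For $h\in\mathcal H$ with $h(0)>0$, the rounded profile $h^{(k)}=\frac{h(0)}k\lfloor kh/h(0)\rfloor$ is in $\mathcal H_k$. By (F2), rounding lowers $\Phi_{\nu_i,\mu_1}$ by at most $h(0)\,\mathbb E_{\nu_i}X^-/k$. Apply Wald's identity to the increments $\log W_{h^{(k)},\mu_1}(X_j)-2/k$. Whenever the denominator is positive,
$$\mathbb E\tau_i(x)\le\frac{x+4k+1}{\Phi_{\nu_i,\mu_1}(h)-\big(2+h(0)\,\mathbb E_{\nu_i}X^-\big)/k}. \tag{12}$$

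**Case $\mu_1<0$.** Lemma 1(c) gives $\mathcal D_i>0$. By (F1), optimizing over $h$ lets us replace the denominator in (12) by $\mathcal D_i-\beta_i/k$. For $k\ge2\beta_i/\mathcal D_i$, we obtain
$$\mathbb E\tau_i(f(T))\le\frac{f(T)}{\mathcal D_i}+\frac{2\beta_if(T)}{k\mathcal D_i^2}+\frac{8k+2}{\mathcal D_i}.$$
Choose $k=\big\lceil\max\{\frac12\sqrt{\beta_if(T)/\mathcal D_i},\ 2\beta_i/\mathcal D_i\}\big\rceil$. Then (11) gives
$$\mathbb E[N_i(T)]\le\frac{f(T)}{\mathcal D_i}+8\sqrt{\frac{\beta_if(T)}{\mathcal D_i^3}}+\frac{16\beta_i}{\mathcal D_i^2}+\frac{10}{\mathcal D_i}+2.$$
Since $\mathcal D_i\le\log2$ and $\beta_i\ge2$, the last two terms sum to at most $4\beta_i/\mathcal D_i^2$.

**Case $\mu_1=0$.** In a round that is not bad, arm 1 has the maximal index $0$. By the tie-breaking rule, the played arm has $\ell^i(0)\le\Lambda$. Hence $\mathbb E[N_i(T)]\le\mathbb E\tau_i(\Lambda)+2$.

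The variable $\Lambda$ is independent of the rewards of arm $i$, and $\mathbb E\Lambda\le1$. By Lemma 1(c), the denominator in (12) is positive for some $h_M$ and some $k$. Thus $\mathbb E\tau_i(\Lambda)<\infty$. ∎

#### Proof of Theorem 7

Take $M$ from Lemma 1(c). For $s\le T$, we have ${\rm pen}_0(s)\le\log(9T^3)$. Wald's identity gives
$$\mathbb E\min\{\tau_i(f(T)),T\}\le\frac{f(T)+\log(18T^3)}{\Phi_{\nu_i,\mu_1}(h_M)}\le\frac{9u^{1/\epsilon}}{\Delta_i^{1+1/\epsilon}}\,(5\log T+3.3).$$
Moreover, $\Delta_i\le|\mu_i|\le\mathbb E_{\nu_i}X^-\le u^{1/(1+\epsilon)}$. So (11) yields
$$\mathbb E[N_i(T)]\le45\,u^{1/\epsilon}\Delta_i^{-1-1/\epsilon}\log(eT),$$
which gives the first bound.

Solving this inequality for $\Delta_i$ gives
$$\Delta_i\,\mathbb E[N_i(T)]\le\big(45\log(eT)\big)^{\frac\epsilon{1+\epsilon}}\big(u\,\mathbb E[N_i(T)]\big)^{\frac1{1+\epsilon}}.$$
The second bound follows by summing over $i$, using Hölder's inequality and $\sqrt{45}<7$. ∎

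#### Proof of Theorem 8

**Upper bound.** If $C(\boldsymbol\nu)>0$, then $\mu_1<0$. For $c>1$, Theorem 3(ii) gives
$$C_{\epsilon,u}(\boldsymbol\nu)\ge\sum_{i:\Delta_i>0}\frac{\Delta_i}{r(c)\,\mathcal D_i}=\frac{C(\boldsymbol\nu)}{r(c)}.$$

**Lower bound.** Every adaptive algorithm is informed, so the ratio is at least $1$. This settles $c\ge2$. The supremum is non-increasing in $c$, so the case $c=1$ follows from the others by letting $c\downarrow1$.

Fix $c\in(1,2)$, and let $r=r(c)$ and $\tau=2r/(2r-1)>1$. Then $r(\tau-1)=\tau/2$, and (1) gives
$$r(\tau-1-\log\tau)=\frac{c+\tau}2-1-\log c. \tag{13}$$
For small $\rho>0$ and large $B>1$, let
$$\nu_1=\delta_{-(1-\tau\rho)},\qquad\nu_2=\dots=\nu_K=(1-\rho)\delta_{-1}+\tfrac\rho2(\delta_{-B}+\delta_B).$$
All arms are in $\mathcal N$, and arm 1 is optimal. The ratio is invariant under a joint rescaling of the rewards and of $u$, so we may take $u=c(1-\rho+\rho B^{1+\epsilon})$.

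*The adaptive learner.* The law $(1-\tau\rho)\delta_{-1}+\frac{\tau\rho}2(\delta_{-B}+\delta_B)$ is in $\mathcal N$ and has mean $\mu_1$. By Lemma 1(a), uniformly in $B$,
$$\mathcal D_2\le(1-\rho)\log\frac{1-\rho}{1-\tau\rho}-\rho\log\tau=\rho(\tau-1-\log\tau)+O(\rho^2).$$

*An informed learner.* Put $\vartheta=(2-c)\rho$ and
$$\widetilde W_m(x)=\frac{1-x\mathbb 1_{\{|x|\le1\}}+\vartheta|x|^{1+\epsilon}/u}{1-m+\vartheta}.$$
By Lemma 1(a), $\mathbb E_\kappa\widetilde W_m\le1$ for every $\kappa\in\mathcal N\cap\mathcal P_{\rm HT}(\epsilon,u)$ with mean $m$. Run Algorithm 1 with $\ell_n(m)$ replaced by
$$\max\Big\{\ell_n(m),\ \max_{s\le n}\sum_{j\le s}\log\widetilde W_m(X_j)\Big\}.$$

On $\mathcal M(\epsilon,u)$, Theorem 5 and Ville's inequality give $\mathbb P(\Lambda>x)\le2e^{-x}$. The times $\tau_i$ can only decrease. So (11) holds with $4$ in place of $2$, and the proof of Theorem 6 shows that this algorithm is informed.

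Under $\nu_2$, the variable $\log\widetilde W_{\mu_1}$ is bounded. Its mean $\widetilde\Phi$ satisfies
$$\lim_{B\to\infty}\widetilde\Phi=\log\frac2{2-\tau\rho+\vartheta}-\rho\log c=\rho\Big(\frac{c+\tau}2-1-\log c\Big)+O(\rho^2).$$
By (13), this is positive for small $\rho$. Wald's identity gives $C_{\epsilon,u}(\boldsymbol\nu)\le(K-1)\Delta_2/\widetilde\Phi$, whereas $C(\boldsymbol\nu)=(K-1)\Delta_2/\mathcal D_2$. The ratio is therefore at least $\widetilde\Phi/\mathcal D_2$. Letting $B\to\infty$ and then $\rho\to0$, equation (13) shows that the supremum is at least $r(c)$. ∎
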